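# A Complexity Dichotomy for Monadic Peer-to-Peer Database Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer-to-peer (p2p) database systems of Franconi, Kuper, Lopatenko and Serafini, nodes pass only certain answers to one another. We study the data complexity of *monadic* systems. Their local theories are disjunctive Datalog programs with unary derived predicates, over stored tables of any arity. Their coordination rules infer a unary property from positive queries with one free variable. The network may be cyclic, tables may be shared, and nodes may be inconsistent. We prove that, for every such system and every positive query, query answering is in PTIME or coNP-complete. This strictly extends the dichotomy for finite constraint satisfaction and MMSNP, which is the case of a single node. If rules may carry binary facts, there is no such dichotomy unless PTIME = NP.

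## 1 Introduction

How hard is it to answer a query in a p2p system whose nodes have incomplete information? Franconi et al. [12] proposed that a coordination rule should transfer only what its source node knows. They motivated this with a disjunction: a citizen known to be male or female need not be known to be either. Their Datalog-p2p systems have polynomial data complexity, but there the new semantics agrees with the classical one. With disjunction, some queries are coNP-complete. We ask which complexities can occur for an individual system and query.

As an example, let $DB_1$ be a company register with a table $\texttt{Owns}$ and the axioms

$$P(x)\vee N(x),\qquad P(x)\wedge \texttt{Owns}(x,y)\to Q(y),\qquad Q(x)\wedge \texttt{Owns}(x,y)\to Q(y).$$

A regulator's database $DB_2$ is connected to it by the rule

$$1:(N(x)\vee Q(x))\Rightarrow 2:\texttt{Circular}(x).$$

The body is certain for a company exactly when that company lies on an ownership cycle. So the query $\exists x\,\texttt{Circular}(x)$ detects directed cycles. No single monadic disjunctive program can do this, because acyclicity is not definable in the logic MMSNP (see [4]). Passing on certain answers therefore adds expressive power, and in a cyclic network it can be repeated any number of times.

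The complexity of a network cannot be read off its nodes either. Suppose that one node raises an alarm when a graph is not 3-colourable, and another raises the same alarm when it is not bipartite. The first node solves a hard problem, yet the alarm is easy to compute.

Our main result, Theorem 12, is that every positive query to a monadic p2p system has data complexity in PTIME or is coNP-complete. We give a polynomial algorithm that returns only certain answers, and show that a single input on which it misses one yields a hardness proof. There are two obstacles. A hard question put to one node may have no effect on the final answer; Lemma 5 deals with this. Also, the data encoding that question contain new individuals, to which all the rules apply in turn; Lemma 8 deals with this. Theorem 13 shows that the result does not extend to rules carrying binary facts.

Calvanese et al. [8] developed the epistemic reading of p2p mappings and obtained polynomial algorithms for tractable peers. Rules triggered by certain answers were studied earlier in description logics [10]. The closest work to ours concerns a single knowledge base. Feder and Vardi [11] reduced MMSNP to finite constraint satisfaction problems (CSPs), Kun [16] derandomised the reduction, and Bulatov [6] and Zhuk [19] proved the CSP dichotomy. See [5] for another treatment of MMSNP. Bienvenu et al. [2] connected MMSNP with monadic disjunctive Datalog and with unions of conjunctive queries over $\mathcal{ALC}$ ontologies.

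We use the CSP dichotomy and Kun's theorem as black boxes, and we borrow several ideas. The refinement of colours and the passage to large girth follow [11]. Maximal lists are modelled on cores of $\omega$-categorical structures [3]. Weak sections combine free structures [1] with lifted languages [15], and our algorithm is a form of singleton consistency [9]. Hardness with robustly satisfiable positive instances, as in Lemma 8, was studied by Ham and Jackson [13].

Section 2 defines monadic systems and restates their semantics in terms of colourings. Section 3 gives the algorithm and the hardness proof, and then treats binary rules.

## 2 The Basic Framework

Structures are finite and relational, and those used as data are nonempty. A *fact* is a tuple of a relation, together with the relation symbol. We write $J\to I$ for a homomorphism. A *positive query* is built from atoms with $\wedge$, $\vee$ and $\exists$. Formulas contain neither equality nor constants.

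**Definition 1 (Monadic p2p system)** *Let $\sigma$ be a finite set of* stored *predicates. A* monadic p2p system *has nodes $1,\dots,n$. The language of node $i$ consists of a copy of $\sigma$ and finitely many unary* local *predicates. Its theory $DB_i$ is a finite set of clauses*
$$\forall \mathbf{x}\,(B_1\wedge\dots\wedge B_p\to H_1\vee\dots\vee H_r),\qquad p,r\ge 0,$$
*where the $B_l$ are atoms and the $H_l$ are local atoms. There are finitely many coordination rules*
$$j_1:b_1(x)\wedge\dots\wedge j_k:b_k(x)\Rightarrow i:H(x).$$
*Here $b_l$ is a positive query of node $j_l$ with no free variable other than $x$, and $H(x)$ is a Boolean combination of local atoms $P(x)$ of node $i$.*

All nodes receive the same stored facts. A private table is one that only one node mentions. We use the extended local semantics of [12], over the domain of the data.

**Definition 2 (Certain answer)** *A* model *for a $\sigma$-structure $I$ is a sequence $\langle M_1,\dots,M_n\rangle$. Each $M_i$ is a possibly empty set of interpretations on the domain of $I$ that contain the facts of $I$ and satisfy $DB_i$. For every rule and element $c$, if each $b_l(c)$ holds throughout $M_{j_l}$, then $H(c)$ must hold throughout $M_i$. A tuple $\mathbf{c}$ is a* certain answer *to a query $q$ at node $i$ if $q(\mathbf{c})$ holds throughout $M_i$ in every model.*

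The system and the query are fixed, and the input is $(I,\mathbf{c})$. Reductions are polynomial-time many-one.

### 2.1 Colouring Semantics

We now replace interpretations by colourings, and record for each individual the set of colours it may take.

**Definition 3 (Colouring system)** *A* colouring system *consists of a finite set $A$ of colours and, for each structure $I$, a set of maps $I\to A$ called* worlds, *such that:*

- (W1) *if $f:J\to I$ and $h$ is a world of $I$, then $h\circ f$ is a world of $J$;*
- (W2) *for some fixed* width *$s$, a map is a world whenever its restrictions to all induced substructures with at most $s$ elements are worlds.*

**Definition 4 (Solution)** *Let $\mathcal A$ be a family of nonempty subsets of $A$, called* lists, *that is closed under binary unions. Let $L$ assign a list to each element of $I$. A world $h$ is* within *$L$ if $h(y)\in L(y)$ for all $y$. A colour $a$ is* supported at $x$ within $L$ *if $h(x)=a$ for some such world. We call $L$ a* solution *if, for every $x$, each $a\in L(x)$ is supported at $x$ within $L$.*

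Solvability is in NP: guess $L$ and the supporting worlds, and check them by (W2).

For a unary symbol $Z$, let $I/Z$ be obtained from $I$ by identifying all elements of $Z$.

**Lemma 1 (Merging)** *Given a colouring system, the worlds of $I/Z$, read as maps on $I$, form another colouring system. Its solutions on $I$ are the original solutions on $I/Z$, read on $I$.*

*Proof.* A homomorphism $J\to I$ induces $J/Z\to I/Z$, which gives (W1). Suppose a map on $I$ is not a new world. Either it differs on two elements of $Z$, or it fails on a substructure of $I/Z$ with at most $s$ elements. In the second case, choose a preimage of each element and each fact of that substructure. In both cases boundedly many elements witness the failure, which gives (W2). Finally, the lists of a solution are the value sets of the worlds within it, so they are constant on $Z$. □

**Lemma 2** *For every monadic p2p system and positive query $q(x_1,\dots,x_k)$, there are a colouring system over $\sigma\cup\{U_1,\dots,U_k\}$, with the $U_l$ unary, and a family $\mathcal A$ as follows. A structure in which some $U_l$ is empty is solvable. Any other structure is solvable iff, after each $U_l$ is merged into one element $c_l$, the tuple $\mathbf c$ is not a certain answer.*

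*Proof.* Let $q'$ be $\exists\mathbf x\,(q(\mathbf x)\wedge\bigwedge_l U_l(x_l))$. For each query $b$ in a rule body, and for $b=q'$, give the node concerned a new local predicate $P_b$ and clauses expressing $b\to P_b(x)$.

A colour is a node together with a set of its local predicates. A world uses the colours of a single node and satisfies that node's clauses, with the stored predicates read exactly as in the data. Conditions (W1) and (W2) are immediate. A set $V$ of colours is a list if:

1. for each rule, if for every $l$ all colours of node $j_l$ in $V$ contain $P_{b_l}$, then all colours of node $i$ in $V$ satisfy $H$;
2. some colour of the query node in $V$ omits $P_{q'}$.

Both conditions are preserved by unions.

Suppose some model has an interpretation falsifying $q'$. Shrink the stored predicates of all its interpretations to those of the data. It remains such a model, since stored predicates occur only in clause premises and in positive queries. Interpret each $P_b$ by $b$. The sets of colours taken by the elements then form a solution.

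Conversely, given a solution $L$, let $M_i$ consist of the worlds of node $i$ within $L$. If $b_l(c)$ holds throughout $M_{j_l}$, then every colour of node $j_l$ in $L(c)$ contains $P_{b_l}$, because it is supported. By condition 1 we have a model, and by condition 2 it falsifies $q'$.

Now add a colour $\star$. The only new world is the constant map $\star$, and it is a world exactly when some $U_l$ is empty. This respects (W1) and (W2). Add $\{\star\}$ to $\mathcal A$ and close under unions. Finally, merge $U_1,\dots,U_k$ in turn by Lemma 1. □

### 2.2 Gluing

We refine the colours so that worlds can be glued at an element.

**Lemma 3 (Refinement)** *For every colouring system there is another, with colours $A'$ and a map $\pi:A'\to A$, such that the original worlds are exactly the maps $\pi\circ\tau$ with $\tau$ a new world, and the new system satisfies:*

- (W3) *Every colour occurs in some world and has a* tag. *Each world uses one tag. If $I$ is the union of two structures with at most one common element, then a map with one tag that restricts to worlds of both is a world of $I$.*

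*With the lists $\{V\subseteq A':\pi(V)\in\mathcal A\}$, the same structures are solvable.*

*Proof.* Regard a world $(I,h)$ as a coloured structure. Its *tag* is the set of isomorphism types of coloured structures with at most $s$ elements that map to it. The *trace* of $y$ is the set of isomorphism types of rooted coloured structures with at most $s+1$ elements that map to $(I,h,y)$. The trace determines both $h(y)$ and the tag. Let $A'$ be the finite set of traces that occur, and let $\pi$ return the colour. A new world of $J$ is a map $y\mapsto\mathrm{trace}(f(y))$, where $f:J\to I$ and $(I,h)$ is an original world. This gives (W1) and the statement about $\pi$.

Consider original worlds $I_1,I_2$ that are disjoint and have the same tag, or share one element with the same trace in both. Let $Y\subseteq I_2\setminus I_1$ have at most $s$ elements. The part of $I_2$ on $Y$ and the shared element maps into $I_1$, preserving colours and fixing that element. So the part of $I_1\cup I_2$ on $I_1\cup Y$ retracts onto $I_1$, and symmetrically for $I_2$. Hence

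$(*)$ *the union is a world, and all traces are unchanged.*

Gluing the witnesses of two new worlds by $(*)$ proves (W3).

For (W2), suppose $\tau$ is a new world on every induced substructure $J[Y]$ with $|Y|\le s+1$. Colour $J$ by $\pi\tau$, and attach at each $y$ an original world $I_y$ in which $y$ has trace $\tau(y)$. Call the result $J'$. Any $s+1$ elements of $J'$ lie in a part $J[Y]\cup\bigcup_{y\in Y}I_y$ with $|Y|\le s+1$. This part maps to the witness for $\tau|_Y$ with the $I_y$ attached. By $(*)$, that is a world in which the image of each $y\in Y$ has trace $\tau(y)$. Therefore $J'$ is a world and the trace of $y$ in $J'$ is contained in $\tau(y)$. Because of $I_y$, it equals $\tau(y)$. So $\tau$ is a new world.

New solutions project to original ones. Conversely, given an original solution $L$, the value sets of all new worlds that project within $L$ form a new solution. □

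From now on we fix a colouring system satisfying (W1)–(W3), with colours $A$ and lists $\mathcal A$. We write $\sigma$ for its signature.

**Lemma 4** *Solutions pull back along homomorphisms and are closed under pointwise union. If two structures share exactly one element, then solutions that agree there combine into a solution of the union.*

*Proof.* The first two claims follow from (W1) and from the closure of $\mathcal A$ under unions. For the third, take a world within the lists on one side. Its colour at the shared element is supported on the other side, and (W3) glues the two worlds. □

### 2.3 Balanced Lists

A solution may contain colours that are irrelevant to solvability. We now pass to lists in which every colour can be made indispensable by adding data. Call a list *realisable* if it occurs in a solution of some structure.

**Lemma 5** *There is a map $V\mapsto V^*$ on realisable lists, whose values we call* balanced, *such that:*

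1. *If $L$ is a solution, then so is $L^*:y\mapsto L(y)^*$.*
2. *Given a structure $J$, an assignment $L$ of balanced lists, an element $x$ and a colour $a\in L(x)$, one can compute in polynomial time a structure $\hat J$ with two properties. If $L$ is a solution of $J$, then $\hat J$ is solvable. If $\hat J$ is solvable, then $a$ is supported at $x$ within $L$ in $J$.*

*Proof.* A rooted structure *admits* $V$ if some solution gives its root the list $V$. For realisable lists, write $V\preceq W$ if every rooted structure that admits $V$ admits $W$. This is a preorder. Call $W$ *maximal* if $W\preceq W'$ implies $W'\preceq W$.

Given $V$, choose a rooted structure admitting $V$ and, for each $W\not\succeq V$, one admitting $V$ but not $W$. Identify their roots to obtain $C_V$. By Lemma 4, $C_V$ admits $V$, and it admits only lists $W\succeq V$. To *attach* $C_V$ at $y$ is to identify $y$ with the root of a fresh copy. If a structure admits $V$ at $y$, it stays solvable after this operation.

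*Claim.* Let $L$ be a solution of $I$, and let $W\succeq L(x)$ be maximal. Then $I$ has a solution $L'$ such that $L'(x)=W$ and every $L'(y)$ is maximal with $L'(y)\succeq L(y)$.

To prove this, attach $C_{L(y)}$ at every $y$. The result admits $L(x)$ at $x$, so it admits $W$ there. Attach $C_W$ at $x$. Now take the elements $y$ of $I$ in turn. Choose a solution of the current structure and a maximal $W_y$ above its list at $y$, and attach $C_{W_y}$ at $y$. The final structure is solvable. In each of its solutions, every $y\in I$ has a maximal list above $L(y)$. The list at $x$ is above $W$, hence also below it. So the final structure admits $W$ at $x$. Restricting such a solution to $I$ proves the claim.

Define
$$\mathrm{top}(V)=\bigcup\{W : W\text{ is maximal and }V\preceq W\}.$$
Taking the union of the solutions given by the claim, over all $x$ and $W$, shows that $\mathrm{top}\circ L$ is a solution whenever $L$ is. Thus $V\preceq\mathrm{top}(V)$, and so $\mathrm{top}(\mathrm{top}(V))\subseteq\mathrm{top}(V)$. Consequently $V^*=\mathrm{top}^{|A|+1}(V)$ is fixed by $\mathrm{top}$, and part 1 holds.

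For part 2 we have $L(x)=\mathrm{top}(L(x))$, so some maximal $W\succeq L(x)$ contains $a$. Form $\hat J$ by attaching $C_{L(y)}$ at every $y$, and then $C_W$ at $x$. These structures come from a fixed finite set. If $L$ is a solution, then $\hat J$ is solvable, as in the proof of the claim.

Conversely, let $L_1$ solve $\hat J$. Then $L_1(y)\succeq L(y)$ for $y\in J$. Also $L_1(x)\succeq W$, so $W\succeq L_1(x)$. The claim gives a solution $L'$ with $L'(x)=W$ in which each $y\in J$ has a maximal list above $L(y)$. Hence $L'(y)\subseteq\mathrm{top}(L(y))=L(y)$. A world that supports $a$ at $x$ within $L'$ restricts to the required world of $J$. □

## 3 Computing Answers

We rely on two published results. For a structure $B$, the problem $\mathrm{CSP}(B)$ asks whether a given $J$ maps to $B$. A *polymorphism* is a homomorphism $B^r\to B$. A *Siggers* operation satisfies $f(x,y,z,x)=f(y,x,y,z)$, and it is *idempotent* if $f(x,x,x,x)=x$. A *core* is a structure whose endomorphisms are all automorphisms.

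**Fact A** [6, 19; 7, 14, 18]. *If a finite structure $B$ has a Siggers polymorphism, then $\mathrm{CSP}(B)$ is in PTIME. If $B$ is a finite core without an idempotent Siggers polymorphism, then $\mathrm{CSP}(B)$ is NP-complete.*

The *girth* of a structure is the least number of facts on a cycle of its incidence multigraph. A fact with a repeated entry is a cycle of length one.

**Fact B** [16]. *Fix a signature and integers $c,\gamma$. Given $J$, one can compute in polynomial time a structure $K$ of girth at least $\gamma$ and a homomorphism $K\to J$, such that $K\to B$ implies $J\to B$ for every $B$ with at most $c$ elements.*

### 3.1 Weak Sections

A structure *over $D$* is a structure $E$ with a given homomorphism to $D$. The *fibre* $E_y$ is the preimage of $y$. A *map over $D$* is a homomorphism that respects fibres, and a *section* is a map $D\to E$ over $D$. The fibre product $J\times_D E$ is the substructure of $J\times E$ induced by the pairs with the same image in $D$.

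Let $m\ge2$ be an integer, to be fixed in Section 3.2. Consider the variety generated by all algebras with at most $m$ elements whose one operation is idempotent and Siggers. Let $F(X)$ be its free algebra on $X$. It is finite for finite $X$, since the variety is generated by finitely many finite algebras.

**Definition 5 (Weak section)** *A* weak section *of $E$ over $D$ chooses $\varphi(y)\in F(E_y)$ for each $y\in D$. For every fact $R(y_1,\dots,y_r)$ of $D$, the tuple $(\varphi(y_1),\dots,\varphi(y_r))$ must lie in the subalgebra of $\prod_l F(E_{y_l})$ generated by the $R$-facts of $E$ above that fact.*

**Lemma 6** *Every section is a weak section. If $E$ has a weak section over $D$, then:*

1. *so does any $E'$ that receives a map from $E$ over $D$;*
2. *$J\times_D E$ has a weak section over $J$, for every $J$ over $D$;*
3. *$E\times_D E'$ has a weak section over $D$, provided that $E'$ has one.*

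*Proof.* The first assertion is immediate. For 1, extend the maps between fibres to the free algebras. For 2, give each element of $J$ the value of its image in $D$. For 3, part 2 gives a weak section $\psi$ of $E\times_D E'$ over $E$. In the weak section of $E$, substitute $\psi(e)$ for each generator $e$. On a fact of $D$, the result is a term applied to tuples that are themselves generated by facts above it. □

**Lemma 7** *Let $E$ be over $D$, with fibres of size at most $m$. If $E$ has a weak section but no section, then it is NP-hard to decide whether a given $J$ over $D$ maps to $E$ over $D$.*

*Proof.* On the domain of $E$, take a unary relation for each fibre and, for each fact of $D$, the relation consisting of the facts above it. Call this structure $E^\circ$. In an instance of $\mathrm{CSP}(E^\circ)$, each constraint prescribes the fibres of its variables. Conflicting prescriptions can be detected, and isolated variables discarded. So $\mathrm{CSP}(E^\circ)$ reduces to our problem, with $D$ itself as a fixed negative instance.

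Retract $E^\circ$ onto a core $C$. By Lemma 6(1), $C$ has a weak section. Suppose that $C$ had an idempotent Siggers polymorphism. Each fibre $C_y$ would then be an algebra of our variety. Evaluating the weak section in these algebras would give a section, because the polymorphism preserves the facts above each fact of $D$. So there is no such polymorphism, and Fact A applies. □

In a p2p system every individual raises its own questions. We need hard instances in which one question may fail, but all the others succeed whenever that one does.

**Definition 6 (Test)** *A* test *at $y\in D$ consists of finitely many structures $E_\theta$ over $D$, with fibres of size at most $m$, and a subset $U_\theta$ of the fibre of each $E_\theta$ over $y$. If $J$ is over $D$, an element $x$ above $y$* passes *the test if some map $J\to E_\theta$ over $D$ sends $x$ into $U_\theta$. The test is* plausible *if, for some $\theta$ and $u\in U_\theta$, deleting from $E_\theta$ the other elements above $y$ leaves a structure with a weak section.*

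Given a set of tests, call $J$ *perfect* if each element passes all the tests at its image. Both passing and perfection pull back along maps over $D$.

**Lemma 8** *Fix a finite set of plausible tests on $D$, and suppose that $D$, viewed over itself, is not perfect. Then there are a test $T$ in the set and a reduction from an NP-hard problem to pairs $(J,x)$, with $J$ over $D$, such that:*

- *positive instances yield a perfect $J$;*
- *negative instances yield an $x$ that fails $T$.*

*Proof.* We maintain an imperfect structure $D'$ over $D$, initially $D$, and process the tests one at a time. Let the current test be at $y$, and let $X$ be the fibre of $D'$ over $y$. For each $\theta$ and each map $t$ from $X$ to the fibre of $E_\theta$ over $y$, put
$$\Lambda(\theta,t)=\{(w,e)\in D'\times_D E_\theta : e=t(w)\text{ whenever }w\in X\},$$
with the induced facts. This is a structure over $D'$ with fibres of size at most $m$. It has exactly one element above each member of $X$, so we identify its fibre over $y$ with $X$. Call it *good for $x\in X$* if $t(x)\in U_\theta$. In that case $x$ passes the test in $\Lambda(\theta,t)$, by the second projection.

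Take the elements $x\in X$ in turn. If some $\Lambda(\theta,t)$ that is good for $x$ is imperfect, replace $D'$ by it. This leaves $X$ unchanged and preserves everything already passed. If such a replacement were always possible, then after finitely many steps all elements would pass all their tests, although $D'$ is imperfect.

So we reach an imperfect $D'$, a test $T$ and an $x\in X$ such that *every structure good for $x$ is perfect*. None of these has a section over $D'$, since $D'$ would then be perfect. By plausibility and Lemma 6(2), one of them, with $t$ constant, has a weak section over $D'$. Order the finitely many good structures by the existence of maps over $D'$, and choose a maximal $\Lambda$ above that one. It has a weak section and no section. By Lemma 7, it is NP-hard to decide whether a given $J_0$ over $D'$ maps to $\Lambda$ over $D'$.

Given $J_0$, form its disjoint union with $\Lambda$ and, for each $w\in X$, identify all elements above $w$. Call the result $J$, and write $x$ for its element above $x$. If $J_0$ maps to $\Lambda$, then so does $J$, and $J$ is perfect.

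Conversely, suppose that $x$ passes $T$ through a map $J\to E_\theta$. Let $t$ be the restriction of this map to $X$. Then $J$ maps over $D'$ to $\Lambda(\theta,t)$, which is good for $x$. In particular $\Lambda\to\Lambda(\theta,t)$, so $\Lambda(\theta,t)\to\Lambda$ by maximality. Hence $J_0$ maps to $\Lambda$ over $D'$. □

### 3.2 From Worlds to Tests

Tests concern homomorphisms to finite structures, whereas clauses may have cyclic premises. We connect the two on data that have large girth away from one distinguished individual.

Add to $\sigma$ a unary symbol $Z$ that worlds ignore, merge it by Lemma 1, and refine by Lemma 3. We obtain a system with colours $B$, a map $\pi:B\to A$, tags $\theta$ and a width $s\ge2$. We call its worlds *fine worlds*. The projections of the fine worlds of $I$ are the worlds of $I/Z$.

A *block* is a $(\sigma\cup\{Z\})$-structure $\kappa$ on $\{1,\dots,r\}$ with $r\le s$. The *block signature* has an $r$-ary symbol $R_\kappa$ for each block. We use three constructions.

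- $B_\theta$ has the colours of tag $\theta$ as its domain, and $R_\kappa$ consists of the fine worlds of $\kappa$ with that tag.
- For a $\sigma$-structure $D$ and $d\in D$, the structure $D_d$ has the domain of $D$. Here $R_\kappa$ consists of all homomorphisms from $\kappa$ to $D$ expanded by $Z=\{d\}$.
- For $J$ over $D_d$, the structure $J^\flat$ has the domain of $J$ and carries the facts of $\kappa$ on each tuple of $R_\kappa$. We let $\langle J\rangle$ be the $\sigma$-reduct of $J^\flat/Z$.

The map $J\to D_d$ induces a homomorphism $\langle J\rangle\to D$. A list assignment $L$ on $D$ is read on $J$ and $\langle J\rangle$ through these maps. We say that $h:J\to B_\theta$ is within $L$ if $\pi h$ is. Fix $g\ge1$ such that $2g$ exceeds the number of facts of every block.

**Lemma 9** *The worlds of $D$ are the maps $\pi h$ with $h:D_d\to B_\theta$ for some $\theta$. If $J$ is over $D_d$ and has girth at least $2g$, then the worlds of $\langle J\rangle$, read on $J$, are the maps $\pi h$ with $h:J\to B_\theta$ for some $\theta$.*

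*Proof.* The first statement follows from (W1) and (W2). For the second, a fine world of $J^\flat$ is a homomorphism $J\to B_\theta$ by (W1). Conversely, let $h:J\to B_\theta$, and let $Y$ have at most $s$ elements. The facts of $J^\flat[Y]$ can be obtained from fewer than $2g$ facts of $J$, and these form a forest. Their blocks and the remaining elements of $Y$ can be assembled by unions sharing at most one element. By (W3) and (W1), $h$ is a fine world on $J^\flat[Y]$. Now apply (W2). □

Define a further finite structure $\bar B_\theta$. Its elements are the tuples $(\beta,S_1,\dots,S_g)$ with $\beta\in B_\theta$ and $S_j\subseteq B_\theta$, and we write $S_0=\{\beta\}$. Informally, $S_j$ holds colours that can replace $\beta$ after changes at distance less than $j$. Elements $(\beta^l,S^l_1,\dots,S^l_g)$, for $l=1,\dots,r$, satisfy $R$ if:

- $(\beta^1,\dots,\beta^r)$ satisfies $R$ in $B_\theta$;
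- for all $l$ and $j\ge1$, every member of $S^l_j$ occurs at position $l$ of an $R$-tuple of $B_\theta$ whose entry at each other position $l'$ lies in $S^{l'}_{j-1}$.

We now fix $m\ge2$ to be at least the size of every $\bar B_\theta$. It depends only on the colouring system.

For sets $\lambda(w)$ of elements of $B_\theta$ or $\bar B_\theta$, let $D_d\otimes\lambda$ be the substructure of the product induced by the pairs $(w,e)$ with $e\in\lambda(w)$.

Given a list assignment $L$ on $D$, an element $y$ and a colour $b\in L(y)$, we define a test $T_L(y,b)$ on $D_d$. Put $E_\theta=D_d\otimes\lambda_\theta$, where $\lambda_\theta(w)$ consists of the elements of $\bar B_\theta$ with $\pi(S_j)\subseteq L(w)$ for $0\le j\le g$. Let $U_\theta$ consist of the elements above $y$ with $b\in\pi(S_g)$.

**Lemma 10** *Let $J$ be over $D_d$, and let $x\in J$ lie above $y$.*

1. *If $J$ has girth at least $2g$ and $x$ passes $T_L(y,b)$, then $b$ is supported at $x$ within $L$ in $\langle J\rangle$.*
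2. *One can compute in polynomial time a structure $J'$ of girth at least $2g$, a homomorphism $J'\to J$ and an element $x'$ above $x$, with this property: if $b$ is supported at $x'$ within $L$ in $\langle J'\rangle$, then $x$ passes $T_L(y,b)$ in $J$.*
3. *If $d$ passes $T_L(d,b)$ in $D_d$, then $b$ is supported at $d$ within $L$ in $D$.*

*Proof.* (1) Passing gives a homomorphism $w\mapsto(\beta(w),S_1(w),\dots,S_g(w))$ to some $\bar B_\theta$. Measure distance from $x$ in facts, and let the *level* of a fact be the least distance of an entry. By the girth bound, a fact of level $j<g$ has exactly one entry at distance $j$. Likewise, an element at distance $j+1<g$ lies in exactly one fact of level $j$.

Choose $h(x)\in S_g(x)$ with $\pi h(x)=b$. Working outwards, use the definition of $\bar B_\theta$ to satisfy the facts of level $j<g$, giving their other entries values in $S_{g-j-1}$. An element $w$ at distance $g$ receives $\beta(w)$ from every such fact, so there is no conflict. Put $h=\beta$ elsewhere. Then $h:J\to B_\theta$ is within $L$, and Lemma 9 applies.

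(2) Unfold $J$ from $x$ to depth $g$. The root is a copy of $x$. A copy of $w$ at depth less than $g$ has one *child fact* for each occurrence of $w$ in a fact of $J$, with fresh copies in the other positions. A *stub* is a rooted subtree in which each element keeps at most $|B|$ child facts. Its elements are labelled by their lists, and those at depth $g$ are its *feet*. Stubs have bounded size, and there are polynomially many.

Expand $J$ to $J^+$ by unary facts recording the lists, and by one fact for each stub. The symbol of this fact is the isomorphism type of the labelled stub with its feet enumerated. Its entries are $x$, as a dummy, followed by the originals of the feet. Expand $B_\theta$ to $B_\theta^+$ by reading a list $V$ as $\pi^{-1}(V)$. A stub symbol holds if the values at the feet extend to a homomorphism from the stub to $B_\theta$ that respects the labels and sends the root into $\pi^{-1}(b)$.

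Apply Fact B to $J^+$ with $c=|B|$ and $\gamma=2g$, obtaining $K$. To form $J'$, keep the elements and block facts of $K$. Replace each stub fact by a fresh copy of the stub whose feet are the corresponding entries. Identify all the roots with one new element $x'$. Then $J'\to J$, and $x'$ is sent to $x$.

A cycle through $x'$ must descend to a foot in each direction, so it has at least $2g$ facts. In any other cycle, replace each passage through a stub by the fact of $K$ that the stub replaced. This gives a closed trail in the incidence multigraph of $K$ that is no longer than the cycle. So $J'$ has girth at least $2g$.

Suppose that $b$ is supported at $x'$. By Lemma 9, $K\to B_\theta^+$ for some $\theta$, so there is a homomorphism $h:J^+\to B_\theta^+$. Put $S_0(w)=\{h(w)\}$. Let $S_j(w)$ consist of the colours of $B_\theta$ in $\pi^{-1}L(w)$ that, at every occurrence of $w$ in a fact of $J$, extend to a tuple of that relation with the other entries in their sets $S_{j-1}$. This defines a map $J\to E_\theta$ over $D_d$.

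It remains to show that $b\in\pi(S_g(x))$. Build a stub as follows. At a copy of $w$ of depth $g-j$, with $j\ge1$, keep one child fact witnessing the exclusion of each colour of $B_\theta$ in $\pi^{-1}L(w)\setminus S_j(w)$. By induction on $j$, any homomorphism from this stub that respects the labels and agrees with $h$ at the feet sends that copy into $S_j(w)$. Since $h$ satisfies the fact of this stub, $S_g(x)$ meets $\pi^{-1}(b)$.

(3) The first components of the map to $\bar B_\theta$ give $h:D_d\to B_\theta$, and $\pi h$ is a world within $L$. Let $\kappa$ be the block with two elements, both in $Z$, and no other facts. Then $R_\kappa(d,d)$ holds in $D_d$, and both entries of an $R_\kappa$-tuple of $B_\theta$ have the same projection. Hence
$$b\in\pi(S_g(d))\subseteq\pi(S_{g-1}(d))\subseteq\dots\subseteq\{\pi h(d)\}.\qquad\square$$

### 3.3 The Algorithm and the Dichotomy

The algorithm asks for weak sections in place of worlds.

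**Definition 7 (Weak solution)** *A list assignment $L$ on a $\sigma$-structure $D$ is a* weak solution *if the following holds for all $d,y,z\in D$ and $b\in L(z)$. There are a tag $\theta$ and sets $\lambda(w)\subseteq B_\theta\cap\pi^{-1}L(w)$ such that $\lambda(y)$ and $\lambda(z)$ are singletons, $\pi(\lambda(z))=\{b\}$, and $D_d\otimes\lambda$ has a weak section.*

**Lemma 11** *Every solution is a weak solution, and the existence of a weak solution is decidable in polynomial time.*

*Proof.* By Lemma 9, a world supporting $b$ at $z$ lifts to a homomorphism $D_d\to B_\theta$. Its values, taken as singletons, give the required $\lambda$.

For a given $\lambda$, the existence of a weak section is a CSP instance on the fixed finite set $F(B_\theta)$. Its relations are subalgebras of powers of bounded arity, so the Siggers operation preserves them. By Fact A it is decidable in polynomial time. By Lemma 6(1), we may take $\lambda$ as large as possible outside $y$ and $z$. This leaves a constant number of choices for each $(d,y,z,b)$.

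Start with $L(z)=A$ for all $z$. Repeatedly delete a colour that violates the condition of Definition 7, or replace $L(z)$ by the largest member of $\mathcal A$ that it contains. Reject if it contains none. By Lemma 6(1), every weak solution stays inside the current sets. After polynomially many steps, the process rejects or stops at a weak solution. □

**Theorem 12 (Dichotomy)** *For every monadic p2p system and every positive query, deciding whether a given tuple is a certain answer is in PTIME or coNP-complete in data complexity.*

*Proof.* Take the colouring system given by Lemmas 2 and 3. If every structure with a weak solution is solvable, then Lemma 11 gives a polynomial algorithm. Otherwise, fix an unsolvable $D$ with a weak solution $L$. We show that solvability is NP-hard.

*Step 1: balancing the lists.* Fix $d,y\in D$. Let $G_{d,y}$ be the fibre product over $D_d$ of the structures $D_d\otimes\lambda$ supplied by Definition 7, one for each pair $(z,b)$. It has a single element above $y$, and by Lemma 6(3) it has a weak section. The factor for $(z,b)$ gives a homomorphism from $G_{d,y}$ to some $B_\theta$, within $L$, that sends all elements above $z$ into $\pi^{-1}(b)$.

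By Lemma 9, $L$ is therefore a solution of $\langle J\rangle$ whenever $J\to G_{d,y}$ and $J$ has girth at least $2g$. The fibres of $G_{d,y}$ are nonempty, so taking for $J$ a single element without facts shows that each $L(z)$ is realisable. Thus $L^*$ is defined, and Lemma 5(1) gives:

$(\dagger)$ *if $J\to G_{d,y}$ and $J$ has girth at least $2g$, then $L^*$ is a solution of $\langle J\rangle$.*

*Step 2: choosing the tests.* Since $D$ is unsolvable, there are $d\in D$ and $a\in L^*(d)$ such that $a$ is not supported at $d$ within $L^*$. Fix this $d$, and consider on $D_d$ all tests $T_{L^*}(y,b)$ with $b\in L^*(y)$. By Lemma 10(3), $D_d$ is not perfect.

Each of these tests is plausible. To see this, apply Lemma 10(2) to $G_{d,y}$ and its single element above $y$. By $(\dagger)$, that element passes the test. So $G_{d,y}$ maps over $D_d$ to some $E_\theta$, using only one element $u\in U_\theta$ above $y$. Lemma 6(1) carries the weak section along this map.

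*Step 3: the reduction.* Lemma 8 gives a test $T_{L^*}(y,b)$ and a reduction from an NP-hard problem to pairs $(J,x)$. From such a pair compute $(J',x')$ by Lemma 10(2). Apply Lemma 5(2) to $\langle J'\rangle$, $L^*$, $x'$ and $b$, and call the result $\hat J$.

For a positive instance, $J$ is perfect, and hence so is $J'$. By Lemma 10(1), $L^*$ is a solution of $\langle J'\rangle$, so $\hat J$ is solvable. Conversely, if $\hat J$ is solvable, then $b$ is supported at $x'$ within $L^*$. So $x$ passes the test, and the instance is positive.

Solvability is thus NP-complete. If every tuple is always a certain answer, query answering is in PTIME. Otherwise Lemma 2 reduces solvability to the complement of query answering, where structures with an empty $U_l$ are sent to a fixed non-answer. The same lemma puts query answering in coNP, so it is coNP-complete. □

### 3.4 Systems with Binary Rules

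Extend Definition 1 by binary local predicates and rules $j:b(x,y)\Rightarrow i:P(x,y)$, interpreted as before. Clauses must still have unary conclusions. We call these *binary* p2p systems. The next proof adapts the way Feder and Vardi [11] simulate equality by a derived relation.

**Theorem 13** *Every problem in coNP with both positive and negative instances is polynomial-time equivalent to answering a Boolean positive query in some binary p2p system. Hence, by Ladner's theorem [17], Theorem 12 fails for these systems unless PTIME = NP.*

*Proof.* Let $\mathcal L\in\mathrm{NP}$ be the complement of the problem. Take a clocked nondeterministic one-tape machine whose input $w$ ends at the first blank. We arrange that it never halts and can enter its rejecting state only at step $t(|w|)>|w|$, where $t$ is polynomially bounded and computable in time polynomial in $|w|$. Some run avoids that state iff $w\in\mathcal L$.

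For a word $u$ of length $N$, a *tableau* describes $N$ initial configurations on $N$ cells, starting from $u$, without rejection. If $u$ has no blank, a tableau exists. Otherwise let $w$ precede the first blank. Then a tableau exists iff $N\le t(|w|)$ or $w\in\mathcal L$. As usual, tableaux are tilings subject to conditions on the boundary and on adjacent cells.

The stored predicates are $\mathit{First}(i)$, $\mathit{Last}(i)$, $\mathit{Succ}(i,i')$, $\mathit{Cell}(c,i,j)$, and a unary predicate for each letter. Two nodes without clauses can evaluate any Datalog program whose derived predicates have arity at most two and whose heads have distinct variables. The program's rules lead from the first node to the second, and copy rules lead back. We use them to compute the least symmetric and transitive relation $\sim$ such that:

- any two $\mathit{First}$ elements are related;
- successors of related elements are related;
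- if $\mathit{Cell}(c,i,j)$ and $\mathit{Cell}(c,i',j')$ hold, with all four coordinates in the domain of $\sim$, then $i\sim i'$ and $j\sim j'$.

Every class is reachable from the first class and has at most one successor class. The program derives $\mathit{Err}$ if a class carries two letters, or if a class with a $\mathit{Last}$ element has a successor.

Suppose there is no error and some class has a $\mathit{Last}$ element. Then the classes form a path ending in that class. Recursion along the path checks that every class carries a letter and every pair of classes has a cell. If all this holds, call the data *complete*. Complete data determine a word $u$ and a full square grid, in which each cell element has at most one position.

Only after this check succeeds does the program export, to a third node, the boundary conditions and the relations "same position", "right neighbour" and "upper neighbour" on cells. It exports $\mathit{Err}$ in all cases. The third node's clauses choose tiles and forbid violations, and the query there is $\exists x\,\mathit{Err}(x)$.

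The query is certain iff there is an error, or the data are complete and $u$ has no tableau. So a polynomial computation either settles the answer or produces one $w$ such that the query is certain iff $w\notin\mathcal L$. Conversely, given $w$, pad it with blanks to length $t(|w|)+1$ and build the full grid. □

## 4 Conclusions

Exchanging certain answers lets a network of monadic disjunctive databases express queries that no single such database can. We have shown that it creates no intermediate data complexity. This holds for every topology and every positive query, and in the presence of inconsistent nodes. With binary rules, every nontrivial problem in coNP appears, up to polynomial-time equivalence.

We have not given a procedure that decides which case of Theorem 12 holds for a given system, and our polynomial algorithm is centralised. We have also not treated rules that join certain answers on several variables before concluding a unary fact, or the domain relations proposed in [12].
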